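# Propagation Without Strong Roots: A Complexity Dichotomy for Mixed Graphical Models With Vector-Valued Continuous Variables

Claude

*Autonomous unpublished manuscript*

Exact local computation in conditional Gaussian (CG) models uses a junction tree with a strong root, and such a tree can be exponentially large even when the graph is a star. This article determines how far that requirement can be relaxed. A parameter of marked graphs, called the *order*, is introduced. It bounds both the width of a junction tree and the number of consecutive links along which mixture components are inherited. On graphs of bounded order, with continuous variables of bounded dimension, probabilities, means, variances, and marginal densities are computed deterministically to b binary places in time polynomial in b and the input length. No restriction is placed on numerical conditioning or on the probability of the evidence. Conversely, on every recursively enumerable class of unbounded order, finding one probability to within 1/3 is W[1]-hard, provided that continuous variables may be bivariate and discrete variables may have any finite number of states. For such models, bounded order is therefore the exact graphical condition for polynomial-time inference, unless FPT = W[1]. The converse rests on a structure theorem showing that large order forces one of three configurations.

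KEY WORDS: CG distribution; Computational complexity; Gaussian mixture; Junction tree; Marked graph; Strong triangulation.

Lauritzen (1992) showed that probabilities, means, and variances in mixed graphical models can be found by local message passing when the junction tree has a strong root. This forces all discrete neighbors of a connected set of continuous variables into a single clique. In his closing section he observed that the extra links can cancel the savings of the method, and he raised the question of working with an ordinary triangulation instead.

Lerner and Parr (2001) showed that the requirement cannot simply be dropped, since even approximate inference is NP-hard on polytrees. Methods that avoid it by collapsing or pruning mixtures (Heskes and Zoeter 2002; Agrawal and Dellaert 2026) do not guarantee a prescribed accuracy in polynomial time. For purely discrete models the corresponding question is settled: under standard complexity assumptions, treewidth decides which graphs are tractable (Grohe 2007; Chandrasekaran, Srebro, and Harsha 2008). We seek the parameter that plays this role for mixed models.

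A variation on Lauritzen's incinerator shows what such a parameter must distinguish:

> On each of many days the filter is in an unknown discrete state, which influences that day's dust level. The level is read by many sensors, each of which may be sound or faulty on the day. All readings are observed. Two refinements are considered: the filter states may form a Markov chain, and all readings may share an unknown Gaussian calibration error.

Every version has treewidth at most two, and in every version a strong junction tree is exponential in the number of sensors. We shall see that with either refinement alone, inference takes polynomial time. With both, the graphs form an intractable class.

Section 1 specifies the computational tasks, and Section 2 defines the order of a marked graph. Sections 3 and 4 give the propagation scheme, in which weak marginalization is replaced by a reduction of mixtures with uniformly small relative error. Section 5 shows that a graph of large order contains a *web*, a *chain*, or a *cascade*. Section 6 shows that each of these makes inference hard, and it ends with the main result, Theorem 1. The limits of that result are discussed in Section 7.

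## 1. CG MODELS AND TWO INFERENCE TASKS

Let $G$ be an undirected marked graph with vertex set $V=\Delta\cup\Gamma$. Each discrete vertex $\delta\in\Delta$ has an explicitly listed finite set of states. Each continuous vertex $\gamma\in\Gamma$ carries a vector of at most $p$ real coordinates, possibly none. A joint state is written $(i,y)$, and $i$ is called a cell.

A *model of dimension $p$* on $G$ is a list of CG potentials

$$\phi_A=\chi_A(i_A)\exp\{g_A(i_A)+h_A(i_A)'y_A-y_A'K_A(i_A)y_A/2\},$$

where each $A$ is a nonempty complete set, $\chi_A\in\{0,1\}$, and the characteristics are given as tables of rational numbers in binary. We assume that the precision matrix $K(i)$ of the product is positive definite for every cell. The total mass $Z$ of the product is then finite, and we assume that it is positive. The length of the input is denoted by $N$.

Evidence is entered by setting values of $\chi$ to zero and substituting observed coordinates. This produces another model of the same kind, so it needs no separate treatment. A directed CG network gives a model on its moral graph, from which observed vertices can be deleted. The logarithms that then occur in the $g_A$ may be rounded, since errors of size $\eta$ change the product by a factor of at most $e^{N\eta}$.

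We consider two tasks.

1. *Precise inference.* Given $b$, compute any of the following to within $2^{-b}$: $\log Z$; the probability of a set of states of a discrete vertex; the mean or variance of a continuous coordinate; or the logarithm of its marginal density at a rational point supplied with the input.
2. *Crude inference.* Compute the probability of a set of states of a discrete vertex to within $1/3$.

The hardness assumption is FPT $\ne$ W[1]. Equivalently, no algorithm decides whether a graph on $n$ vertices has a complete subset of size $\ell$ in time $f(\ell)n^c$, with $f$ computable and $c$ constant (Downey and Fellows 1995).

## 2. JUNCTION TREES OF BOUNDED ORDER

### 2.1 Notation

Connectedness and components of a vertex set refer to the induced subgraph. The boundary $\mathrm{bd}(P)$ is the set of vertices outside $P$ with a neighbor in $P$. A *Gaussian component* is a component $C$ of $\Gamma$. Its boundary consists of discrete vertices.

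A Gaussian component $C$ is *open* in a connected set $P$ if $\mathrm{bd}(C)$ meets $P$ and $C\not\subseteq P$. An open component necessarily meets $\mathrm{bd}(P)$, so there are at most $|\mathrm{bd}(P)|$ of them. Open components are the reason that eliminating the variables in $P$ produces a mixture.

### 2.2 Dissections and Their Order

*Definition 1.* A *dissection* of $G$ is a rooted forest of connected sets, called *pieces*. The roots are the components of $V$. Each piece $P$ has a nonempty *residual* $R(P)\subseteq P$, and its children are the components of $P\setminus R(P)$.

The universes $U(P)=R(P)\cup\mathrm{bd}(P)$ form a junction tree for each component of $G$, with separators $\mathrm{bd}(P)$.

*Definition 2.* A child $Q$ of $P$ is *coupled* if it meets $\mathrm{bd}(C)$ for some $C$ that is open in $P$. A dissection has *order at most $k$* if the following hold:

1. $|\mathrm{bd}(P)|\le k$ for every piece.
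2. $|R(P)|\le k$ for every piece, unless $R(P)=P\subseteq\Gamma$.
3. If each of $P_1,\dots,P_t$ is a coupled child of its predecessor in $P_0,\dots,P_t$, then $t\le k$.

The least $k$ for which such a dissection exists is the *order* $\mathrm{ord}(G)$.

This relaxes the condition of a strong root. A strongly decomposable supergraph of $G$ has a perfect numbering with the discrete vertices first (Leimer 1989). Let $R(P)$ consist of the first vertex of $P$ if that vertex is discrete, and let $R(P)=P$ otherwise. Every boundary is then a complete discrete set in the supergraph, and no child is coupled. So if the cliques of the supergraph have at most $k\ge1$ discrete vertices, then $\mathrm{ord}(G)\le k$.

In the example with only the Markov chain, we remove the filter states in sequence and then the dust level of each day. This gives order 1. With only the calibration error, we remove that variable first and then the dust levels, which gives order at most 2.

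### 2.3 Finding a Dissection

*Lemma 1.* For fixed $k$, a dissection of order at most $k$ can be found in polynomial time whenever one exists.

*Proof.* Every possible piece is a component of $V\setminus S$ with $|S|\le k$, so there are polynomially many. Process them by increasing size, assigning to each a number $t(P)$. Try every residual allowed by condition 2 for which all children satisfy condition 1 and have finite $t$. Its value is the maximum of $1+t(Q)$ over the coupled children, or 0 if there are none. Let $t(P)$ be the least value if this is at most $k$, and let $t(P)=\infty$ otherwise.

By induction, $t(P)$ is the least possible length of the longest coupled sequence starting at $P$, among dissections of $P$ that satisfy conditions 1–3. The minimizing residuals give the dissection. ∎

## 3. REDUCING A PRODUCT OF MIXTURES

A *term* is a function $e^{q(y)}$, where $q$ is a rational polynomial of degree at most two. Its *shape* is $q-q(0)$. A *mixture* is a finite sum of terms, and it need not be integrable.

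A product of $s$ mixtures has exponentially many terms in general. The next lemma shows that in fixed dimension a few of them, reweighted, are enough. Preserving polynomial functionals by Carathéodory's theorem is a known device (Litterer and Lyons 2012), as is local moment matching for Gaussian mixtures (Ma, Wu, and Yang 2024). Here we need relative accuracy on the whole space, with a number of terms that does not depend on the size of the coefficients.

*Lemma 2.* Fix $d$. Let $F=F_1\cdots F_s$ be a product of nonzero mixtures on $\mathbb R^d$ with at most $m$ terms each, and let $\varepsilon=2^{-a}$ with $a\ge1$. In time polynomial in $a$ and the length of the input, one can select at most $(2sma)^{c(d)}$ terms $e^{q_\alpha}$ of the expanded product, and rational weights $\lambda_\alpha\in[\varepsilon/2,m^s]$, such that

$$\Big|\sum_\alpha\lambda_\alpha e^{q_\alpha(y)}-F(y)\Big|\le\varepsilon F(y)\qquad\text{for all }y\in\mathbb R^d.$$

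*Proof.* Write $F_j=\sum_u e^{q_{ju}}$, and let $T$ be the least integer with $2sm^se^{-T}\le\varepsilon/2$. Consider the polynomials $q_{ju}-q_{jv}$ and $q_{ju}-q_{jv}-T$. If the $D=d(d+3)/2$ nonconstant monomials are regarded as independent variables, these are at most $2sm^2$ affine functions on $\mathbb R^D$. They have $O((sm^2)^D)$ sign patterns. The patterns can be listed in polynomial time by adding one function at a time and using linear programming. Each pattern $\sigma$ defines a region of $\mathbb R^d$, possibly empty, and the regions cover the space.

A pattern identifies a largest exponent $q_{j*}$ in each factor. For a partial product with index $\alpha=(u_1,\dots,u_j)$, put

$$x_{\sigma\alpha}=\sum_{l\le j}(q_{l*}-q_{lu_l}).$$

Let $\pi_{\sigma\alpha}=0$ if, according to $\sigma$, some summand exceeds $T$. Otherwise let

$$\pi_{\sigma\alpha}=\sum_{r<8sT}(-x_{\sigma\alpha})^r/r!.$$

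On the region of $\sigma$ we have

$$|e^{-x_{\sigma\alpha}}-\pi_{\sigma\alpha}|\le e^{-T}.\tag{1}$$

In the first case this holds because all summands are nonnegative. In the second, $0\le x_{\sigma\alpha}\le sT$, and the Taylor remainder is at most $(e/8)^{8sT}$. As a polynomial in $y$, $\pi_{\sigma\alpha}$ has at most $(16sT)^d$ coefficients.

Starting from $H_0=1$, we construct weighted sums $H_j$ of terms of $F_1\cdots F_j$ with total weight at most $m^j$. Expand $H_{j-1}F_j$. By Carathéodory's theorem its weights can be replaced by nonnegative weights that preserve both $\sum\lambda_\alpha$ and every polynomial $\sum\lambda_\alpha\pi_{\sigma\alpha}$, with at most

$$1+(\text{number of patterns})\,(16sT)^d$$

of them nonzero. We take a basic feasible solution of these linear equations and call the result $H_j$. On each region, (1) gives

$$|H_j-H_{j-1}F_j|\le2m^se^{-T}\exp\Big(\sum_{l\le j}q_{l*}\Big)\le2m^se^{-T}F_1\cdots F_j.$$

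Multiplying by $F_{j+1}\cdots F_s$ and summing over $j$ yields $|H_s-F|\le\varepsilon F/2$. Deleting the terms of weight below $\varepsilon/2$ costs at most another $\varepsilon F/2$.

The coefficients of the linear equations have polynomial length and do not involve the weights. Each basic solution is therefore obtained from the previous weights by a rational matrix of polynomial length. Lengths add over the $s$ steps, so the computation takes polynomial time. ∎

## 4. PROPAGATING MIXTURES IN THE TREE

Fix $k$, $p$, and a dissection of order at most $k$.

### 4.1 Exact Messages

The message $M_P$ is obtained by multiplying all potentials whose sets meet $P$, and then summing and integrating over the variables in $P$. A complete set meets at most one child of $P$. Hence

$$M_P=\sum_{i_{R(P)}}\int\psi_P\prod_Q M_Q\;dy_{R(P)},\tag{2}$$

where $Q$ runs over the children and $\psi_P$ is the product of the potentials that meet $R(P)$ but no child. The integrand involves only variables in $U(P)$. The product of the messages of the roots is $Z$.

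Fix the discrete states in $\mathrm{bd}(P)$. Each cell of $P$ contributes to $M_P$ either zero or a Gaussian integral. The integral is finite, because its precision matrix is a principal submatrix of some $K(i)$. It equals a constant times $e^q$ with $q(0)=0$, and we call these polynomials $q$ the *true shapes* for the given boundary state. They are obtained from the input by a single Schur complement, so their coefficients have length polynomial in $N$.

### 4.2 Reduced Messages

Let $\varepsilon=2^{-a}$. Working from the leaves, we compute for each discrete boundary state a mixture $\tilde M_P$ whose terms have true shapes. If $R(P)=P\subseteq\Gamma$, we integrate directly. Otherwise $U(P)$ has at most $2kp$ continuous coordinates and at most $N^{2k}$ discrete states. For each such state at which no factor vanishes, we do the following:

1. Apply Lemma 2 to the product of $\psi_P$ and the reduced messages of the coupled children. Call the result $F$.
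2. Apply Lemma 2 to the product of the reduced messages of the other children. Call the result $H$, with $H=1$ if there are none.
3. Expand $FH$ and integrate each term over $y_{R(P)}$.

We then sum over the states of $R(P)$ and collect terms of equal shape. In both cases we finish by replacing the logarithm of each coefficient with a multiple of $\varepsilon$ at distance at most $\varepsilon$.

The reason for treating the two groups of children separately is the following.

*Lemma 3.* The shape of a term produced in step 3 depends on the term taken from $F$, but not on the term taken from $H$.

*Proof.* Call a continuous vertex *inner* if its Gaussian component is contained in $P$, and *outer* otherwise. No potential contains vertices of both kinds. Thus every true shape of a child $Q$ is the sum of an inner and an outer polynomial. The outer polynomial is determined by the potentials that meet $Q$ and contain an outer vertex.

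If one of these potentials contains a discrete vertex of $Q$, then $Q$ is coupled. So for an uncoupled child the outer polynomial is determined by the state of $\mathrm{bd}(Q)$, and all terms of $H$ have the same outer polynomial. The integral in step 3 factorizes into an inner and an outer part. The inner part is constant, because $\mathrm{bd}(P)$ has no inner vertex. ∎

### 4.3 Accuracy and Cost

*Proposition 1.* For fixed $k$ and $p$, precise inference for models of dimension $p$ on graphs of order at most $k$ takes deterministic time polynomial in $N+b$.

*Proof.* Find a dissection by Lemma 1. Let $t(P)\le k$ be the length of the longest coupled sequence starting at $P$. By Lemmas 2 and 3, $\tilde M_P$ has at most $N^k(2Nma)^{c(2kp)}$ terms, where $m\ge1$ bounds the numbers of terms sent by the *coupled* children. Those children have smaller $t$. Induction on $t(P)$ therefore bounds the number of terms by a polynomial in $N+a$ whose degree depends only on $k$ and $p$. The bound holds for all pieces, so $H$ too has polynomially many terms.

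Pointwise relative bounds are preserved by sums and integrals, and they multiply under products. The two reductions and the rounding at one piece introduce a factor between $e^{-5\varepsilon}$ and $e^{5\varepsilon}$. From (2),

$$e^{-5\varepsilon|P|}M_P\le\tilde M_P\le e^{5\varepsilon|P|}M_P.$$

With $a=b+\lceil\log_25N\rceil$ we obtain $\log Z$ to within $2^{-b}$. A zero mass is recognized exactly.

All stored shapes are true shapes and so have polynomial length. The logarithm of a coefficient in $\tilde M_P$ differs by at most $2^{\mathrm{poly}(N+a)}$ from a sum of such logarithms, one from each child. The rounded logarithms thus also have polynomial length. When terms are collected, we factor out the largest coefficient before evaluating exponentials, so no long numbers arise.

Probabilities and marginal densities are ratios of masses with and without further evidence. For a continuous coordinate $Y$, adding the potential $e^{\theta Y}$ gives $\kappa(\theta)=\log E(e^{\theta Y})$. For $|\theta|\le1$, the tilted law of $Y$ is a mixture of normal laws whose means and variances are bounded by $2^{\mathrm{poly}(N)}$. Its third central moment $\kappa'''(\theta)$ is then bounded by some $B=2^{\mathrm{poly}(N)}$. Central differences with step $\eta=2^{-b-1}/B$ give $\kappa'(0)$ and $\kappa''(0)$ to within $B\eta$, and they require $\kappa$ to only polynomially many places. ∎

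## 5. OBSTRUCTIONS TO BOUNDED ORDER

### 5.1 Webs, Chains, and Cascades

Fix an integer $m\ge2$.

*Definition 3.* An *$m$-web* is a family of $m$ connected sets, any two of which share a discrete vertex, such that each continuous vertex lies in at most two of the sets and each discrete vertex in at most three.

*Definition 4.* For $D\subseteq V$, a *$D$-chain* is a sequence of disjoint connected sets, each meeting $D$, with consecutive sets joined by an edge. An *$m$-chain* is a $\mathrm{bd}(C)$-chain of $m$ sets, for some Gaussian component $C$. The sets are allowed to meet $C$.

*Definition 5.* Let $C$ be open in the connected set $P$. Then $(P,C)$ is a *cascade of height 0*. It is a *cascade of height $r+1$* if there are a Gaussian component $C'\subseteq P$ and disjoint connected sets $Q_1,\dots,Q_m\subseteq P$ such that each $Q_j$ meets $\mathrm{bd}(C)$ and each $(Q_j,C')$ is a cascade of height $r$. An *$m$-cascade* is a cascade of height $m$.

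By induction, a cascade of height $r+1$ is also one of height $r$. In the example with both refinements, the filter states form a chain as long as the observation period.

### 5.2 Two Separation Lemmas

The first lemma belongs to the theory of rooted path minors and focused treedepth of Hodor, La, Micek, and Rambaud (2024); see also Claus, Hodor, Joret, and Morin (2026). We include a proof, which uses their depth-first search idea.

*Lemma 4.* Suppose that the longest $D$-chain in a connected set $P$ has $\lambda\ge1$ sets. Then some set of at most $\lambda$ vertices of $P$ meets every $D$-chain of that length in $P$.

*Proof.* Any two longest chains share a vertex. Otherwise, join them by a shortest path, absorb its interior into one of the two sets that it joins, and keep the longer part of each chain from the junction onward. Each part has at least $(\lambda+1)/2$ sets, so the result is a longer chain.

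In a depth-first search tree of $P$, every connected set has a top vertex that is an ancestor of all its other vertices. Intersecting sets have comparable tops. Hence one path $L$ of the tree meets every longest chain.

If $P$ contained $\lambda+1$ disjoint paths from $L$ to $D$, then these and suitable intervals of $L$ would form a longer chain. By Menger's theorem, at most $\lambda$ vertices meet all paths from $L$ to $D$ in $P$. Every longest chain contains such a path. ∎

We also use the grid theorem of Robertson and Seymour (1986): for each $g$, the graphs with no $g\times g$ grid minor have bounded treewidth.

*Lemma 5.* There is a number $w=w(m)\ge m$ with the following property. If $G$ has no $m$-web and no $m$-chain, then for each $W\subseteq V$ there is a set $X$ with $|X|\le w$ such that every component of $V\setminus X$ containing a discrete vertex contains at most half of $W$.

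*Proof.* For each Gaussian component $C$, apply Lemma 4 to $C\cup\mathrm{bd}(C)$ with $D=\mathrm{bd}(C)$. Delete the resulting set, and repeat in each component that still meets $D$. This ends after fewer than $m$ rounds. Each remaining component lies in $C$ and has fewer than $m^2$ neighbors in $G$.

Form $G'$ from $G$ by contracting each remaining component to one continuous vertex. Deleting fewer than $m$ vertices cuts a path into at most $m$ parts. By induction over the rounds, every path of continuous vertices in $G'$ has fewer than $L=2m^m$ vertices.

Suppose that $G'$ has a grid minor of side $m^2L$. Start $m$ sets with the rows $L,2L,\dots,mL$, and give each pair of these rows its own column. Within that column take a path from one row to the other, passing through the intermediate branch sets in turn. The path has more than $L$ vertices, so it contains a discrete vertex. Cut it there, and add each half, including the cut vertex, to the row at its end. Undoing the contractions gives an $m$-web in $G$, a contradiction. Thus the treewidth of $G'$ is at most some $w_0(m)$.

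The connected sets in $G$ that contain a discrete vertex and more than half of $W$ intersect pairwise. So do their images in $G'$. By the Helly property of subtrees, one bag of a tree decomposition of width $w_0$ meets all the images. Replace each contracted vertex in this bag by the boundary of the corresponding component, and call the result $X$. A connected set that meets such a component and contains a discrete vertex also meets its boundary. Hence $X$ meets all the sets considered, and we can take $w=m^2(w_0+1)$. ∎

### 5.3 Constructing the Dissection

*Proposition 2.* For every $m$ there is a $k$ such that each marked graph with no $m$-web, no $m$-chain, and no $m$-cascade has order at most $k$.

*Proof.* Call a connected set *tidy* if it lies in $\Gamma$ or has at most $3w$ neighbors. We construct a dissection with tidy pieces, beginning with the components of $V$.

*Splitting.* Let $Q$ be tidy and contain a discrete vertex, and let $X_0\subseteq Q$ have between 1 and $w$ elements. Apply Lemma 5 with $W=\mathrm{bd}(Q)\cup X_0$, so that $|W|\le4w$. Remove $X_0\cup(X\cap Q)$ from $Q$. A remaining component with a discrete vertex has at most $w$ neighbors in $X$. Its other neighbors belong to $W$ and to its own component of $V\setminus X$, so there are at most $2w$ of them. Thus we have removed at most $2w$ vertices and left only tidy components.

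Write $\lambda(Q,C)<m$ for the length of the longest $\mathrm{bd}(C)$-chain in $Q$. If $Q$ meets $\mathrm{bd}(C)$, we may take $X_0$ from Lemma 4, and then all remaining components have smaller $\lambda(\cdot,C)$. We call this *splitting $Q$ along $C$*.

*Choice of residual.* Let $P$ be a tidy piece. If $P\subseteq\Gamma$, put $R(P)=P$. Otherwise, if no component is open in $P$, split $P$ with any single vertex as $X_0$ and let $R(P)$ be the removed set. In these cases no child is coupled.

In the remaining case, let $\mathrm{ht}(P,C)<m$ be the greatest height of $(P,C)$ as a cascade. Let $r$ be its maximum over the at most $3w$ open components, attained at $C_0$. First split $P$ along $C_0$. With $R$ denoting the set removed so far, call a component $Q$ of $P\setminus R$ *exceptional* if

- $Q$ meets $\mathrm{bd}(C)$ for some $C$ open in $P$, and
- $(Q,C')$ is a cascade of height $r$ for some $C'\subseteq P$.

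In each round, split every exceptional component along a corresponding $C$. When none remains, put $R(P)=R$.

*Size of the residual.* Consider the sum of $\lambda(Q,C)$ over the components $C$ open in $P$. It is less than $3wm$, it is positive for exceptional $Q$, and it decreases when $Q$ is split. So there are at most $3wm$ rounds.

In any round, fewer than $m$ exceptional components correspond to a given pair $(C,C')$, for otherwise $(P,C)$ would have height $r+1$. Moreover, $C'$ meets $\mathrm{bd}(Q)\cap P\subseteq R$, so there are at most $|R|$ choices of $C'$. Hence a round splits at most $3wm|R|$ components, and

$$|R(P)|\le\rho:=2w(1+6w^2m)^{3wm}.$$

All children, including those contained in $\Gamma$, have at most $3w+\rho$ neighbors.

*Coupled sequences.* For a piece with an open component, define

$$\Phi(P)=\Big(r,\ \sum_{C\text{ open in }P,\ \mathrm{ht}(P,C)=r}\lambda(P,C)\Big).$$

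This takes at most $3wm^2$ values, which we order lexicographically. Let $Q$ be a coupled child of $P$. Then $Q$ has an open component, and $Q$ is not exceptional.

Consider any $C'$ open in $Q$. If $C'\subseteq P$, then $\mathrm{ht}(Q,C')<r$, because $Q$ is not exceptional. Otherwise $C'$ is open in $P$, and

$$\mathrm{ht}(Q,C')\le\mathrm{ht}(P,C'),\qquad\lambda(Q,C')\le\lambda(P,C').$$

Also $\lambda(Q,C_0)<\lambda(P,C_0)$, because of the first split. Thus either the first entry of $\Phi$ decreases, or it is unchanged and the second entry decreases. Coupled sequences therefore have length at most $3wm^2$, and $k=3wm^2+3w+\rho$ suffices. ∎

## 6. ENCODING CLIQUES IN THE OBSTRUCTIONS

Fix $\ell\ge3$ and a marked graph $G$. Let $\mathcal H$ be a simple graph on $[n]=\{0,\dots,n-1\}$ with at least one edge. By a clique we now mean a complete set of $\ell$ vertices in $\mathcal H$. Constants implied by $O(\cdot)$ in this section depend computably on $G$ and $\ell$.

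An *energy* is a function $\mathcal E(i,y)$ that is a sum of terms attached to the vertices and edges of $G$, each of degree at most two in $y$. We require that each continuous vertex has at most two coordinates, and that the total quadratic part is positive definite and independent of $i$. The energy *detects cliques* if its minimum is at most $1/3$ when $\mathcal H$ has a clique and at least $2/3$ otherwise. Unused vertices are given one state or no coordinates.

### 6.1 Wires and Hubs

A *wiring* consists of wires and hubs. A *wire* is a connected set containing a discrete vertex, and it carries a label with $O(n^3)$ possible values. The *hubs* are distinct Gaussian components, each carrying one real variable $y_C$. A continuous vertex may lie in at most two of these sets altogether, and a discrete vertex in at most three.

At each discrete vertex we may restrict the labels of the wires through it to a nonempty set of permitted combinations. A *cost* is a function

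$$E=\sum_C\kappa_Cy_C^2+\sum_\delta a_\delta+\sum_C\sum_{\delta\in\mathrm{bd}(C)}h_{C\delta}\,y_C,\tag{3}$$

where the $\kappa_C$ are positive constants, and $a_\delta$ and $h_{C\delta}$ depend only on the labels of the wires through $\delta$. All coefficients are rationals of length $O(\log n)$.

*Lemma 6.* Suppose that the minimum cost is at most 0 when $\mathcal H$ has a clique and at least $3/4$ otherwise. Then an energy that detects cliques can be written down in time $O(n^{19})$.

*Proof.* Number the labels by integers. Give each vertex of a wire or hub its own copy of the quantity carried. The copy is part of the state at a discrete vertex and a real coordinate at a continuous vertex. Choose a rooted spanning tree of each wire and hub, and add $\Lambda$ times the squared difference of the copies along each tree edge. In (3), use the root copy in $\kappa_Cy_C^2$ and a copy adjacent to $\delta$ in $h_{C\delta}y_C$. This is an energy with $O(n^9)$ states per vertex.

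Fix a cell and minimize over the coordinates. A wire contributes 0 if its discrete copies agree, and at least $\Lambda/|V|$ otherwise. For a hub, take the root copy and the increments along tree edges as variables. Its contribution is then seen to be

$$-\Big(\sum_\delta h_{C\delta}\Big)^2\Big/(4\kappa_C)-\sum_eh_e^2/(4\Lambda),$$

where $h_e$ is the sum of the coefficients attached beyond the edge $e$. The first part is the corresponding minimum in (3). For a sufficiently large $\Lambda$ of length $O(\log n)$, the second parts total at most $1/12$ in absolute value, and every cell with disagreeing copies has energy at least 1. ∎

### 6.2 Webs and Chains

*Lemma 7.* If $m$ is sufficiently large in terms of $\ell$ and $G$ has an $m$-web or an $m$-chain, then an energy that detects cliques can be constructed in time $O(n^{19})$.

*Proof.* For a web, use $\ell$ of its sets as wires with labels in $[n]$. For each pair, charge 1 at a common discrete vertex unless the labels are adjacent in $\mathcal H$. Then apply Lemma 6.

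Now let $B_1,\dots,B_m$ be a $\mathrm{bd}(C)$-chain. Take a path, the *spine*, that passes through these sets in turn. Within each set take a shortest path, a *tooth*, from the spine to $\mathrm{bd}(C)$. We may suppose that $m=(2T+1)\ell^2$, where $T=T(\ell)$ is the number of steps in the program defined in Case 2. Divide the chain into $2T+1$ consecutive groups of $\ell^2$ sets.

*Case 1: the spine is continuous throughout some group.* We adapt the partial-sum construction of Lerner and Parr (2001), using the familiar packing of several equations into one (compare Abboud, Lewi, and Williams 2014). Keep only this group, and stop each tooth at its first discrete vertex.

Assign a tooth to each pair $e=\{j,j'\}\subseteq\{1,\dots,\ell\}$. The states of its discrete end are the ordered edges $(\sigma_{ej},\sigma_{ej'})$ of $\mathcal H$. List all differences $\sigma_{ej}-\sigma_{e'j}$, multiply them by distinct powers of $n$, and add. The result is an integer $\sum_ea_e$, where $a_e$ depends only on the state at tooth $e$. Each difference is less than $n$ in absolute value, so the sum vanishes exactly when all differences do. This can be arranged exactly when there is a clique.

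Give each continuous vertex $v$ of an assigned tooth, including its foot on the spine, a coordinate $g_v$. At the discrete end put $g_v=a_e$, and at the other spine vertices put $g_v=0$. Number the spine vertices $1,\dots,L$, give them coordinates $f_v$, and put $f_0=0$. Consider the expressions

$$f_v-f_{v-1}-g_v\quad(1\le v\le L),\qquad -f_L,\qquad g_v-g_{v'},$$

where in the last of these $v'$ follows $v$ on an assigned tooth. Their sum is $-\sum a_e$, and they can all be made zero when this vanishes. Let $\mathcal E$ be the sum of their squares multiplied by their number. It is an energy, and $\mathcal E\ge(\sum a_e)^2$ by the Cauchy–Schwarz inequality. So it detects cliques.

*Case 2: the spine has a discrete vertex in every group.* Choose discrete spine vertices $e_0,\dots,e_T$ in the odd-numbered groups and one tooth in each even-numbered group. Let wire $v$ consist of the spine from $e_{v-1}$ to $e_v$ and the chosen tooth between them. The wires overlap only at the $e_v$, and each meets $\mathrm{bd}(C)$. The only hub is $C$, with variable $y$.

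The wires will hold the successive steps of a program. Its recursive form is suggested by the parametric shortest path constructions of Carstensen (1983), Mulmuley and Shah (2001), and Gajjar and Radhakrishnan (2019). The last of these also uses a variance as a penalty.

The program has an integer register $u$ with $|u|\le Tn$ and a memory with values in $[n]$. A *step* of level $j\in\{1,\dots,\ell\}$ and sign $\eta=\pm1$ guesses a number $r\in[n]$ and adds $\eta r$ to the register. Define blocks of steps by

$$S_j^\eta=U_{j-1}\cdots U_1\,(\text{a step of level }j\text{ and sign }\eta)\,U_1\cdots U_{j-1},\qquad U_i=S_i^+S_i^-.$$

The displayed step is the *center* of its block. The program runs $S_j^+S_{j'}^+$ for each pair $j<j'$ in turn. It stores the central guess of the first block in memory and requires the central guess of the second to be adjacent to it in $\mathcal H$.

The label of wire $v$ consists of the register $u_v$ and memory before step $v$, together with the guess $r_v$. Agreement between consecutive labels is required at $e_v$. Permitted labelings thus correspond to runs of the program.

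Every step $v$ is the center of one block. Write $j(v)$ for its level and $\eta_v$ for its sign. For $i<j(v)$, let $v^-$ and $v^+$ be the centers of $S_i^+$ in the left and right copies of $U_i$ displayed in that block. Put

$$\tau_{vi}=\eta_v(u_{v^+}r_{v^+}-u_{v^-}r_{v^-}).$$

Call level $i$ *unanimous* if all its steps make the same guess $\sigma_i$. If levels $1,\dots,i$ are unanimous, then by induction $U_1,\dots,U_i$ leave the register unchanged. It follows that $u_{v^-}=u_v$ and $u_{v^+}=u_v+\eta_vr_v$, and so

$$\tau_{vi}=r_v\sigma_i.\tag{4}$$

Let $w_v$ be the reciprocal of the number of steps of level $j(v)$, and let $a_j=\theta^{\ell-j}$ with $\theta\ge1$. The function

$$E=y^2+\sum_vw_va_{j(v)}\Big\{a_{j(v)}r_v^2-2r_vy+2\sum_{i<j(v)}a_i\tau_{vi}\Big\}$$

has the form (3). Suppose that the levels below $j$ are unanimous, and put $x=y-\sum_{i<j}a_i\sigma_i$. Using (4) and completing the square, we get

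$$E=x^2+\sum_{v:\,j(v)\ge j}w_va_{j(v)}\Big\{a_{j(v)}r_v^2-2r_vx+2\sum_{j\le i<j(v)}a_i\tau_{vi}\Big\}.$$

If all levels are unanimous, the minimum over $y$ is 0. Such a run exists exactly when $\mathcal H$ has a clique.

Otherwise let $j$ be the first level that is not unanimous. Since $r_v=O(n)$ and $\tau_{vi}=O(n^2)$, minimizing over $x$ gives

$$\min_yE=a_j^2\Big\{\sum_{j(v)=j}w_vr_v^2-\Big(\sum_{j(v)=j}w_vr_v\Big)^2+O(n^2/\theta)\Big\}.$$

The first two terms form the variance of at most $T$ integers that are not all equal, and this is at least $1/(2T)$. Taking $\theta$ to be a large multiple of $n^2$ makes the minimum at least $1/(4T)$. Lemma 6 now applies to $4TE$. ∎

### 6.3 Cascades

A cascade allows the digits of a continuous variable to be read at discrete vertices, although each label holds only one or two of them.

*Lemma 8.* If $m\ge\ell^2$ and $G$ has an $m$-cascade, then an energy that detects cliques can be constructed in time $O(n^{19})$.

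*Proof.* For $I\subseteq J\subseteq\{0,\dots,\ell-1\}$ and $t\in[n]^I$, let

$$A(J,t)=\Big\{\sum_{j\in J}n^j\sigma_j:\ \sigma\in[n]^J,\ \sigma_I=t\Big\}.$$

All these integers lie between 0 and $M=n^\ell$. We first prove the following claim by induction on $|J\setminus I|$.

*Claim.* Let $|I|\in\{1,2\}$, let $(P,C)$ be a cascade of height $|J\setminus I|$, let $\delta\in P$ be discrete, and let $\varepsilon>0$ be a rational of length $O(\log n)$. There is a wiring whose wires are disjoint subsets of $P$ and whose hubs are $C$ and components contained in $P$. One wire passes through $\delta$ and has label $t\in[n]^I$. Writing $y=y_C$, its cost $E$ has these properties:

(a) For each $\sigma\in[n]^J$, the value $E=0$ is attained with $y=\sum_{j\in J}n^j\sigma_j$ and $t=\sigma_I$.

(b) Always $E\ge\mathrm{dist}(y,A(J,t))^2-\varepsilon$.

Put $a=\sum_{j\in I}n^jt_j$. If $J=I$, use $P$ as the only wire and let $E=(y-a)^2$.

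Otherwise let $J'=J\setminus I$, and take $C'$ and $Q_1,\dots,Q_m$ from Definition 5. Follow a shortest path in $P$ from $\delta$ to the union of these sets. The path and the set that it reaches form the wire with label $t$. This wire meets both $\mathrm{bd}(C)$ and $\mathrm{bd}(C')$, and it avoids the other sets.

To each $j\in J'$ assign a different one of the other sets, say $Q$. Apply the induction hypothesis to $(Q,C')$ with index sets $\{j\}\subseteq J'$, a vertex of $Q\cap\mathrm{bd}(C)$, and a tolerance $\varepsilon'$. This gives a label $t_j$ and a cost $E_j$. These wirings share only the hub $C'$, since their other hubs lie in disjoint sets. None of them uses $C$ as a hub, since $C\not\subseteq P$.

With $z=y_{C'}$ and $B=\sum_{j\in J'}n^jt_j$, define

$$E=y^2-2y(B+a)+(z+a)^2+\Lambda\sum_{j\in J'}E_j.$$

This has the form (3). Property (a) follows on taking $z=B$.

For (b), let $d=\max_{j\in J'}\mathrm{dist}(z,A(J',t_j))$. If $d<1/2$, the integer nearest to $z$ belongs to every $A(J',t_j)$, so it equals $B$ and $|z-B|\le d$. If $d\ge1/2$, then $|z-B|\le d+M$. In either case $|z-B|\le3Md$. Also $\sum E_j\ge d^2-\ell\varepsilon'$. Therefore

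$$\begin{aligned}E&=(y-B-a)^2+(z-B)^2+2(B+a)(z-B)+\Lambda\sum E_j\\&\ge(y-B-a)^2-6M^2d+\Lambda d^2-\Lambda\ell\varepsilon'\\&\ge(y-B-a)^2-9M^4/\Lambda-\Lambda\ell\varepsilon'.\end{aligned}$$

Since $B+a\in A(J,t)$, the choices $\Lambda=18M^4/\varepsilon$ and $\varepsilon'=\varepsilon/(2\ell\Lambda)$ give (b). The recursion has depth at most $\ell$, so all coefficients have length $O(\log n)$. This proves the claim.

The given cascade also has height $\ell-1$. It therefore supplies a component $C'$ and $m$ disjoint sets $Q$ for which $(Q,C')$ has height $\ell-2$. Let $J=\{0,\dots,\ell-1\}$. For each pair $I\subset J$, apply the claim in a separate set $Q$ with $\varepsilon=1/(16\ell^2)$, obtaining a label $t_I$ and a cost $E_I$. Use the total cost

$$\sum_I\big\{4E_I+\mathbf 1(t_I\text{ is not an edge of }\mathcal H)\big\}.$$

A clique gives cost 0 by (a). Conversely, suppose that the cost is below $3/4$. By (b), every $t_I$ is an edge and $y_{C'}$ is at distance less than $1/2$ from every $A(J,t_I)$. The digits of the integer nearest to $y_{C'}$ then form a clique. Lemma 6 completes the proof. ∎

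### 6.4 The Dichotomy

The preceding results combine into the main result of the article.

*Theorem 1.* Let $\mathcal G$ be a class of marked graphs, and allow discrete variables to have any finite number of states.

1. If the order is bounded on $\mathcal G$, then for each fixed $p\ge1$, precise inference for models of dimension $p$ on $\mathcal G$ takes deterministic time polynomial in $N+b$.
2. If $\mathcal G$ is recursively enumerable and has unbounded order, then a polynomial-time algorithm for crude inference in dimension 2 on $\mathcal G$ implies FPT = W[1]. This holds even if all potentials involve at most two vertices and $K(i)$ does not depend on $i$.

Thus, if FPT $\ne$ W[1], then for every recursively enumerable class and every fixed $p\ge2$ the following are equivalent: bounded order, polynomial-time precise inference, and polynomial-time crude inference.

*Proof.* Part 1 is Proposition 1. For part 2, suppose that $\ell$ and $\mathcal H$ are given, and take $m$ large enough for Lemmas 7 and 8. Enumerate $\mathcal G$ until a graph with an $m$-web, an $m$-chain, or an $m$-cascade appears. By Proposition 2 this happens, after a time that depends only on $\ell$. Construct an energy $\mathcal E$ on this graph that detects cliques.

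Let $s=1+\sum_\delta\lceil\log_2n_\delta\rceil=O(\log n)$, where $n_\delta$ is the number of states of $\delta$. Consider the model $\exp(-6s\mathcal E)$. Its precision matrix is constant, so

$$P(i)\propto\exp\{-6s\,\mathcal E^*(i)\},\qquad\mathcal E^*(i)=\min_y\mathcal E(i,y).$$

Divide the states of a discrete vertex into two nearly equal parts, and estimate the probability of the first by crude inference. Keep the first part if the estimate is at least $1/2$, and the second otherwise. The part kept has probability at least $1/6$. Enter it as evidence and repeat.

After at most $s$ queries we have a cell $i$ with $P(i)\ge6^{-s}$. Comparison with a most probable cell gives

$$\mathcal E^*(i)\le\min\mathcal E+(\log6)/6<\min\mathcal E+1/3.$$

Hence $\mathcal H$ has a clique exactly when $\mathcal E^*(i)<2/3$, and this is checked by solving linear equations. The total time is $f(\ell)n^c$, with $f$ computable and $c$ independent of $\ell$. ∎

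## 7. FURTHER TOPICS

Within the scope of Theorem 1, settling for an error of $1/3$ makes no further class of graphs tractable. The theorem also answers the question of ordinary triangulation at the level of graph classes. A strong root can be dispensed with, at polynomial cost, precisely when some junction tree satisfies Definition 2 with bounded $k$.

The algorithm covers scalar variables, but the converse is proved only for $p\ge2$. In scalar terms, it applies to classes in which each continuous vertex has been replaced by two adjacent vertices with the same other neighbors. We do not claim the same frontier for all scalar models. There is reason to expect additional tractable cases, because the ordering of the real line permits fast mode finding in certain scalar models on trees (Bhathena, Fattahi, Gómez, and Küçükyavuz 2024).

The converse also uses growing state spaces, as in Grohe (2007), and it allows arbitrary CG potentials written in binary. Binary variables, bounded coefficients, or a fixed directed specification with a fixed pattern of evidence may each give an easier problem.

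Finally, the degree of the polynomial in Proposition 1 grows rapidly with $k$ and $p$, so the scheme is not offered as a practical implementation. Its analysis uses Lemma 2 only to replace a product by a short reweighted selection of its own terms with small relative error. Any more economical reduction with that property can be substituted.

## REFERENCES

Abboud, A., Lewi, K., and Williams, R. (2014), "Losing Weight by Gaining Edges," in *Proceedings of the 22nd European Symposium on Algorithms*; arXiv:1311.3054.

Agrawal, V., and Dellaert, F. (2026), "Variable Elimination in Hybrid Factor Graphs for Discrete-Continuous Inference & Estimation," arXiv:2601.00545.

Bhathena, A., Fattahi, S., Gómez, A., and Küçükyavuz, S. (2024), "A Parametric Approach for Solving Convex Quadratic Optimization With Indicators Over Trees," arXiv:2404.08178.

Carstensen, P. J. (1983), "The Complexity of Some Problems in Parametric Linear and Combinatorial Programming," Ph.D. thesis, University of Michigan.

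Chandrasekaran, V., Srebro, N., and Harsha, P. (2008), "Complexity of Inference in Graphical Models," in *Proceedings of the 24th Conference on Uncertainty in Artificial Intelligence*; arXiv:1206.3240.

Claus, Q., Hodor, J., Joret, G., and Morin, P. (2026), "Excluding an Apex-Forest or a Fan as Quickly as Possible," arXiv:2602.03833.

Downey, R. G., and Fellows, M. R. (1995), "Fixed-Parameter Tractability and Completeness II: On Completeness for W[1]," *Theoretical Computer Science*, 141, 109–131.

Gajjar, K., and Radhakrishnan, J. (2019), "Parametric Shortest Paths in Planar Graphs," arXiv:1811.05115.

Grohe, M. (2007), "The Complexity of Homomorphism and Constraint Satisfaction Problems Seen From the Other Side," *Journal of the ACM*, 54, Article 1.

Heskes, T., and Zoeter, O. (2002), "Expectation Propagation for Approximate Inference in Dynamic Bayesian Networks," in *Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence*; arXiv:1301.0572.

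Hodor, J., La, H., Micek, P., and Rambaud, C. (2024), "Quickly Excluding an Apex-Forest," arXiv:2404.17306.

Lauritzen, S. L. (1992), "Propagation of Probabilities, Means, and Variances in Mixed Graphical Association Models," *Journal of the American Statistical Association*, 87, 1098–1108.

Leimer, H.-G. (1989), "Triangulated Graphs With Marked Vertices," *Annals of Discrete Mathematics*, 41, 311–324.

Lerner, U., and Parr, R. (2001), "Inference in Hybrid Networks: Theoretical Limits and Practical Algorithms," in *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*; arXiv:1301.2288.

Litterer, C., and Lyons, T. (2012), "High Order Recombination and an Application to Cubature on Wiener Space," *The Annals of Applied Probability*, 22, 1301–1327.

Ma, Y., Wu, Y., and Yang, P. (2024), "On the Best Approximation by Finite Gaussian Mixtures," arXiv:2404.08913.

Mulmuley, K., and Shah, P. (2001), "A Lower Bound for the Shortest Path Problem," *Journal of Computer and System Sciences*, 63, 253–267.

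Robertson, N., and Seymour, P. D. (1986), "Graph Minors. V. Excluding a Planar Graph," *Journal of Combinatorial Theory*, Ser. B, 41, 92–114.
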